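# Sharp Thresholds for Consistent Clustering in High-Dimensional Group-wise Linear Regression with Graph Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** The join-two-together (JTT) method of Ohishi and Oda clusters $m$ linear regressions on a graph by comparing the two groups at the ends of each edge. This paper asks whether anything is lost by examining only two groups at a time when the number $p$ of explanatory variables is much larger than $\log m$. On graphs of bounded degree nothing is lost, whatever the design matrices are. On the complete graph the JTT method is suboptimal for every choice of its penalty. For a common Gram matrix, we find the smallest non-centrality that permits consistent clustering, with its exact constant, for a class of graphs that includes all planar and all regular graphs. The threshold is determined by the ways in which disjoint stars can be packed in the graph. It equals $4\sqrt{p\log m}$ on every regular graph, regardless of the degree, and is attained in polynomial time by a corrected JTT method. For arbitrary graphs, the same formula is accurate within a factor of $1.15$.

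## 1. Introduction

Consider $m$ independent regressions
$$
y_j\sim N_{n_j}(X_j\beta_j,\sigma^2I_{n_j})\quad(j\in V=\{1,\dots,m\}),\tag{1}
$$
where $X_j$ is an $n_j\times p$ matrix of rank $p$, and $\beta_j$ and $\sigma$ are unknown. A known graph $G=(V,E)$ lists the pairs of groups that may be joined. We call an edge *true* if its ends have equal coefficients and *false* otherwise. The clusters are the connected components formed by the true edges. Network Lasso (Hallac et al., 2015) estimates them by penalized least squares. Ohishi and Oda (2025) proposed the simpler JTT method, which keeps an edge when pooling its two groups does not increase a generalized $C_p$ criterion. Their consistency theorems require the smallest non-centrality parameter of a false edge to be of larger order than $m^{c}\sqrt p$ for some $c>0$, or than $p+\log m$. These results leave open how much separation is necessary, and whether the other $m-2$ groups can help to decide an edge.

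The closest known results concern Gaussian mixtures, which correspond to the complete graph. Even et al. (2024) showed that single linkage succeeds at a squared separation of order $\log m+\sqrt{p\log m}$. Their lower bound has the same order when the number of clusters is proportional to $m$. Exact constants were obtained by Ndaoud (2022) for two clusters, and by X. Chen and Yang (2021) and J. Chen and Yang (2026) for $O(\log m)$ clusters. The same order appears in feature matching (Collier and Dalalyan, 2016), for which Galstyan et al. (2022) raised the question of sharp constants. On general graphs, Fan and Guan (2018) and Yu et al. (2022) obtained rates for scalar piecewise constant signals.

The present paper gives exact constants when $p/\log m\to\infty$, with no restriction on the number or sizes of the clusters. Only adjacent clusters are assumed to be separated. The main point is that a vertex with many difficult false edges supplies information about its own noise, and this information offsets the larger number of decisions. The noise term in question produces the hubs studied by Radovanović et al. (2010). Correcting for hubs by distances to nearby points is a known heuristic (e.g., Conneau et al., 2018). To obtain a correction without selection bias, we use the perceptron argument of Novikoff (1962) as a sample compression scheme (Floyd and Warmuth, 1995).

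Section 2 fixes the notation and assumptions. Section 3 states the results, Section 4 gives examples, and Section 5 discusses what remains open. All proofs are in the Appendix.

## 2. Preliminaries

Let $M_j=X_j'X_j$, $\hat\beta_j=M_j^{-1}X_j'y_j$, $n_0=\min_jn_j$ and $L=\log m$. Let $s^2$ be the pooled unbiased estimator of $\sigma^2$. It has $N=\sum_j(n_j-p)$ degrees of freedom and is independent of the $\hat\beta_j$. For any two groups, adjacent or not, put $A_{k\ell}=(M_k^{-1}+M_\ell^{-1})^{-1}$ and
$$
T_{k\ell}=\frac{(\hat\beta_k-\hat\beta_\ell)'A_{k\ell}(\hat\beta_k-\hat\beta_\ell)}{s^2},\qquad
\delta_{k\ell}=\frac{(\beta_k-\beta_\ell)'A_{k\ell}(\beta_k-\beta_\ell)}{\sigma^2}.
$$
Pooling groups $k$ and $\ell$ changes the generalized $C_p$ criterion with penalty $\alpha$ by $T_{k\ell}-\alpha p$. Hence the JTT method returns the connected components formed by the edges with $T_{k\ell}\le\alpha p$.

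We standardize the statistic and its non-centrality parameter as
$$
D_{k\ell}=\frac{T_{k\ell}-p}{2\sqrt{pL}},\qquad d_{k\ell}=\frac{\delta_{k\ell}}{2\sqrt{pL}}.
$$
Let $\Theta(\theta)$ be the set of parameters for which every false edge has $d_{k\ell}\ge\theta$. A method is *consistent on* $\Theta(\theta)$ if its probability of returning the true clusters tends to 1 uniformly over $\Theta(\theta)$. The graph, the designs and $\theta$ may depend on $m$. All limits refer to the framework
$$
m\to\infty,\qquad p/\log m\to\infty,\qquad \limsup p/n_0<1.\tag{2}
$$
We use two assumptions.

**Assumption A1.** $G$ has no isolated vertex.

**Assumption A2.** $M_1=\dots=M_m=M$.

Assumption A1 only removes groups for which there is nothing to decide. Assumption A2 holds when the groups share a design, and it is relaxed at the end of Section 3.1.

Lastly, let $\nu_r$ be the largest number of vertex-disjoint stars with $r$ leaves in $G$. The stars need not be induced, and $\nu_1$ is the matching number. For a sequence $c=(c_r)_{r\ge1}$ of nonnegative integers, define
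$$
\Psi(c)=\max_{r:\,c_r\ge1}\ \max\left\{1,\ \ 2\sqrt{\log_mc_r},\ \ \frac{\sqrt3}{2}\Big(\sqrt{\log_mc_r}+\sqrt{\log_m(rc_r)}\Big)\right\}.\tag{3}
$$
We write $\theta_G=\Psi(\nu)$. Since $r\nu_r\le m$, we have $1\le\theta_G\le2$.

## 3. Main results

Throughout this section, $\eta\in(0,1)$ is fixed.

### 3.1 The threshold for consistency

The first theorem gives sufficient conditions for consistency (see Appendix A.2 for the proof).

**Theorem 1.** *Suppose that Assumptions A1 and A2 hold, together with one of the following conditions.*

- *C1: $\nu_1=m^{1-o(1)}$.*
- *C2: Every subgraph of $G$ has a vertex of degree at most $g$, where $g=m^{o(1)}$.*
- *C3: $\nu_1\le m^{1/48}$.*

*Then there is a polynomial-time method that is consistent on $\Theta(\theta_G+\eta)$. Without C1–C3, there is a polynomial-time method that is consistent on $\Theta(\min\{2,\,1.15\,\theta_G\}+\eta)$.*

Every regular graph satisfies C1, because $\nu_1\ge m/4$. Every planar graph satisfies C2 with $g=5$. The converse holds for all graphs (see Appendix A.3).

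**Theorem 2.** *Suppose that Assumptions A1 and A2 hold. Then every method satisfies*
$$
\inf_{\Theta(\theta_G-\eta)}\mathrm P(\text{the method returns the true clusters})\to0.
$$
*Under C1, Assumption A2 can be omitted.*

Thus, under any of C1–C3, the threshold for the non-centrality parameter is $2\theta_G\sqrt{p\log m}$. The three terms in (3) correspond to three tasks:

1. comparing many leaves with centers whose coefficients are known;
2. deciding many disjoint edges;
3. deciding, for each of many stars, whether some leaf equals the center.

Both theorems remain true if Assumption A2 is replaced by $n_0\ge3p$ and $M\preceq M_j\preceq\kappa M$ for all $j$, where $\kappa\to1$. For Theorem 1, take $p$ orthonormal residual coordinates of group $j$, multiply this vector by $(M^{-1}-M_j^{-1})^{1/2}$, and add it to $\hat\beta_j$. The result has covariance $\sigma^2M^{-1}$, and $s^2$ can be computed from the other residuals. For Theorem 2, whose proof treats $\sigma$ as known, the model with Gram matrix $\kappa M$ is more informative. Both replacements change $\delta_{k\ell}$ by a factor $1+o(1)$.

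### 3.2 A corrected JTT method

Under Assumption A2, $D_{k\ell}$ is close to $d_{k\ell}+a_k+a_\ell+w_{k\ell}$. The noise term $a_k$ belongs to vertex $k$, and $w_{k\ell}$ belongs to the pair (see Appendix A.1). Since every false edge has $d_{kj}\ge\theta$, many small values of $D_{kj}$ on false edges suggest that $a_k$ is small. However, the smallest values of $D_{kj}$ are also selected for their small $w_{kj}$. We therefore use sets of neighbors that are formed without the data of group $k$.

Give every edge one or both of its directions, and let $\mathcal N_k$ be the set of $j$ with an arc $k\to j$. Let $c_r=\#\{k:\#\mathcal N_k\ge r\}$. When $\mathcal N_k\neq\emptyset$, put
$$
b_k=\sqrt{\log_m\#\mathcal N_k},\qquad \rho_k=\sqrt{\log_mc_{\#\mathcal N_k}}.
$$
The method has parameters $\theta$ and $\varepsilon$, from which we define
$$
K_0=\lceil1600/\varepsilon^3\rceil,\qquad K_1=\lceil99K_0/\varepsilon\rceil,\qquad K=\lceil(K_1+6)/\varepsilon^2\rceil.
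$$

Fix an edge $\{k,\ell\}$. Choose a set $I\subset V\setminus\{k,\ell\}$ with $\#I\le K_1$, weights $\omega_i=\pm1/K_0$ $(i\in I)$, and vertices $j_1,j_2\notin I\cup\{k,\ell\}$. With $S_j=\sum_{i\in I}\omega_iD_{ij}$, consider
$$
\big\{j\in\mathcal N_k\setminus(I\cup\{\ell,j_1,j_2\}):\ D_{j_1j}\le19,\ \ S_{j_1}\le S_j\le S_{j_2}\big\}.\tag{4}
$$
The $\lfloor L^3\rfloor$ smallest indices in (4), or all of them if there are fewer, form a *panel* of $k$. Let $h_k$ be the least $h$ such that some panel of $k$ has at least $L^2$ members with $D_{kj}\le h$. If there is no such $h$, let $h_k=\infty$. Put
$$
\hat a_k=h_k-\theta+b_k/2+3\varepsilon,
$$
with $\hat a_k=\infty$ if $\mathcal N_k=\emptyset$. Define the panels of $\ell$ and $\hat a_\ell$ symmetrically. Their dependence on the edge is suppressed.

Write $|x|_\circ=(4x_1^2+4x_2^2+2x_3^2)^{1/2}$ for $x\in\mathbb R^3$. The edge is selected if one of the following rules holds for at least one ordering $(k,\ell)$ of its ends.

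**Rule 1.** Some panel of $k$ has $3K$ members such that any two of them, $i$ and $j$, satisfy
$$
D_{ij}\ge-12\varepsilon,\qquad D_{kj}\le\rho_k/2+8\varepsilon,\qquad D_{\ell j}\le1/2+8\varepsilon.
$$

**Rule 2.** There is an arc $k\to\ell$, and, with $\max\emptyset=-\infty$,
$$
D_{k\ell}\le\max\{x_1+x_2+x_3:\ |x|_\circ\le\rho_k+2\varepsilon,\ x_1\le\hat a_k,\ x_2\le\hat a_\ell\}.
$$

Rule 1 compares $\ell$ with other members of the cluster of $k$. Rule 2 is the JTT rule with a penalty that depends on the edge. Each edge has $O(m^{K_1+2})$ panels, so the method runs in polynomial time for fixed $\varepsilon$. Theorem 1 follows from the next result by choosing the directions suitably (see Appendix A.4 for the proof).

**Theorem 3.** *Suppose that Assumptions A1 and A2 hold. Suppose also that either*

1. *$\theta=\Psi(c)+\eta$; or*
2. *every edge has both directions and $\theta=2+\eta$.*

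*There is an $\varepsilon>0$, depending only on $\eta$, such that the corrected method selects exactly the true edges with probability tending to 1, uniformly over $\Theta(\theta)$.*

### 3.3 The original JTT method

The following theorem shows when two groups at a time are enough (see Appendix A.5).

**Theorem 4.** *Suppose that Assumption A1 holds, and let $q=\#E$.*

1. *For arbitrary designs, the JTT method with $\alpha=1+(2+\eta)\sqrt{L/p}$ is consistent on $\Theta(1+\sqrt{\log_mq}+\eta)$.*
2. *Suppose that $G$ is complete and Assumption A2 holds. There are parameters in $\Theta(1+\sqrt2-\eta)$ for which, with probability tending to 1, no value of $\alpha$ gives the true clusters.*

On a graph of bounded degree, $q=O(m)$ and C1 holds. Theorems 2 and 4 then show that the JTT method attains the optimal constant 2 for arbitrary designs. On the complete graph its constant is exactly $1+\sqrt2$, even if $\alpha$ is chosen from the data, while the optimal constant is still 2.

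## 4. Examples

On the complete graph, model (1) under Assumption A2 is a Gaussian mixture with centers $M^{1/2}\beta_j$ and an unknown number of components. The threshold for the squared distance between centers is $8\sigma^2\sqrt{p\log m}$. Here the JTT method is single linkage, which needs $(4+4\sqrt2)\sigma^2\sqrt{p\log m}$. The optimal threshold is the same as for a perfect matching, in which each group has only one possible partner.

Next, let $G$ consist of $m^a$ disjoint stars of equal size, where $0\le a<1$. Up to $o(1)$,
$$
\theta_G=\begin{cases}1&(0\le a\le a_1),\\[2pt] \frac{\sqrt3}2(1+\sqrt a)&(a_1\le a\le a_2),\\[2pt] 2\sqrt a&(a_2\le a<1),\end{cases}
$$
where $a_1=(2/\sqrt3-1)^2\approx0.024$ and $a_2=3/(4-\sqrt3)^2\approx0.583$. Hence each term in (3) is needed.

For $a=1/4$, the constant is $3\sqrt3/4\approx1.30$. Compare this forest with one made of $m^{1/4}-1$ disjoint edges and a single large star. The two forests have the same numbers of vertices and edges and the same matching number, but the second has constant 1. These three quantities therefore do not determine the threshold.

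## 5. Conclusion

For a common Gram matrix, we determined the high-dimensional clustering threshold on sparse graphs and on graphs with a very large or very small matching number. The JTT method with a penalty near $1+2\sqrt{(\log m)/p}$ is optimal on graphs of bounded degree. On the complete graph, the optimal constant is attained by also using the other groups.

The results have three limitations. First, outside C1–C3, the upper and lower bounds may differ by a factor of up to $1.15$, and we do not know whether $\theta_G$ is always attainable. Second, Theorem 1 does not cover substantially different Gram matrices. Third, the running time of the corrected method is a polynomial of very large degree, so a practical method with the same guarantee remains to be found.

## References

Chen, J. and Yang, Y. (2026). Sharp partial recovery guarantees in high-dimensional Gaussian mixture models with a growing number of components. arXiv:2612.33677.

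Chen, X. and Yang, Y. (2021). Cutoff for exact recovery of Gaussian mixture models. *IEEE Trans. Inform. Theory*, 67.

Collier, O. and Dalalyan, A. S. (2016). Minimax rates in permutation estimation for feature matching. *J. Mach. Learn. Res.*, 17.

Conneau, A., Lample, G., Ranzato, M., Denoyer, L. and Jégou, H. (2018). Word translation without parallel data. *ICLR*.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

Fan, Z. and Guan, L. (2018). Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. *Ann. Statist.*, 46.

Floyd, S. and Warmuth, M. (1995). Sample compression, learnability, and the Vapnik–Chervonenkis dimension. *Mach. Learn.*, 21.

Galstyan, T., Minasyan, A. and Dalalyan, A. S. (2022). Optimal detection of the feature matching map in presence of noise and outliers. *Electron. J. Stat.*, 16.

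Hallac, D., Leskovec, J. and Boyd, S. (2015). Network Lasso: Clustering and optimization in large graphs. *KDD*.

Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.*, 50.

Novikoff, A. B. J. (1962). On convergence proofs on perceptrons. *Proc. Symp. Mathematical Theory of Automata*, 12.

Ohishi, M. and Oda, R. (2025). KOO method-based consistent clustering for group-wise linear regression with graph structure. arXiv:2509.11103.

Radovanović, M., Nanopoulos, A. and Ivanović, M. (2010). Hubs in space: Popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.*, 11.

Yu, Y., Madrid Padilla, O. H. and Rinaldo, A. (2022). Optimal partition recovery in general graphs. *AISTATS*.

## Appendix

We write "w.h.p." for "with probability tending to 1". These statements and all $o(1)$ terms are uniform in the parameters and the indices.

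### A.1 Decomposition of the statistics

Under Assumption A2, the vectors $z_j=M^{1/2}(\hat\beta_j-\beta_j)/\sigma$ are independent and distributed as $N_p(0,I_p)$. Put
$$
\mu_j=\frac{M^{1/2}\beta_j}{2\sigma(pL)^{1/4}},\qquad a_j=\frac{\|z_j\|^2-p}{4\sqrt{pL}},\qquad w_{ij}=-\frac{z_i'z_j}{2\sqrt{pL}}.
$$
Then $d_{ij}=\|\mu_i-\mu_j\|^2$. Write $Q_{ij}=|(a_i,a_j,w_{ij})|_\circ$.

**Lemma A.1.** *For $i\ne j$, uniformly for bounded $x\ge0$,*
$$
\mathrm P(\pm a_i\ge x)=m^{-4x^2+o(1)},\quad \mathrm P(\pm w_{ij}\ge x)=m^{-2x^2+o(1)},\quad \mathrm P(Q_{ij}\ge x)=m^{-x^2+o(1)}.
$$
*Moreover, w.h.p., for all $i\neq j$,*
$$
|D_{ij}-d_{ij}-a_i-a_j-w_{ij}|\le o(1)(1+d_{ij}).\tag{A.1}
$$

*Proof.* We use the moderate deviation theorem (Dembo and Zeitouni, 1998, Theorem 3.7.1). Let $Y_1,Y_2,\dots$ be i.i.d. centered vectors with invertible covariance $C$ and a moment generating function that is finite near 0. If $L\to\infty$ and $L/p\to0$, then $(pL)^{-1/2}\sum_{u\le p}Y_u$ satisfies a large deviation principle with speed $L$ and rate $x'C^{-1}x/2$.

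The vector $(a_i,a_j,w_{ij})$ has this form with $C=\mathrm{diag}(1/8,1/8,1/4)$, so its rate is $|x|_\circ^2$. This gives the three estimates for each $x$, and monotonicity in $x$ makes them uniform.

If $s=\sigma$, the difference in (A.1) is a centered normal variable with variance $2d_{ij}/\sqrt{pL}$. W.h.p., it is at most $3\sqrt{2d_{ij}}(L/p)^{1/4}$ in absolute value for all pairs. By (2), $N$ is at least a constant multiple of $mp$, so $\sigma^2/s^2=1+O_P((mp)^{-1/2})$. Replacing $\sigma$ by $s$ therefore changes $D_{ij}$ by $o(1)(1+d_{ij})$. ∎

### A.2 The proof of Theorem 1

Case 2 of Theorem 3 gives consistency on $\Theta(2+\eta)$ for every graph. This settles C1, under which $\theta_G\to2$. For the other statements we bound $\Psi(c)$ and apply Case 1 with $\eta/2$ in place of $\eta$.

Under C2, repeatedly remove a vertex of minimum degree and direct its remaining edges toward it. Every in-degree is then at most $g$. Fix $r$ with $c_r\ge1$. At each of the $c_r$ vertices with $\#\mathcal N_k\ge r$, choose a star of $r$ outgoing arcs. Every vertex lies in at most $g+1$ of these stars. Assign each such vertex independently and uniformly to one of the stars containing it.

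A star keeps its center with probability at least $1/(g+1)$. Independently, it keeps at least $r'=\max\{1,\lfloor r/(g+1)\rfloor\}$ leaves with probability at least $1/(g+1)$. When $r\ge g+1$, this holds because a binomial median is at least the integer part of the mean. When $r<g+1$, it suffices to consider one leaf. Hence
$$
\nu_{r'}\ge c_r/(g+1)^2,\qquad r'\ge r/(2g+2),
$$
and so $\Psi(c)\le\theta_G+o(1)$.

For a general graph, take a maximal matching and direct each edge away from one of its matched ends. Then $c_r\le2\nu_1$. Fix $r$ with $c_r\ge1$, and put $x=\sqrt{\log_mc_r}$ and $y=\sqrt{\log_mr}$. We claim that
$$
2x\le\theta_G+o(1),\qquad \tfrac{\sqrt3}2(x+y)\le\theta_G+o(1).
$$
The first inequality follows from $c_r\le2\nu_1$, and it implies the second when $r\le2c_r$. If $r>2c_r$, each of the $c_r$ vertices has more than $r/2$ neighbors outside this set of vertices. A greedy choice gives $c_r$ disjoint stars with $\lfloor r/(2c_r)\rfloor\ge r/(4c_r)$ leaves each, which proves the claim.

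The third term of $\Psi(c)$ is $\frac{\sqrt3}2(x+\sqrt{x^2+y^2})$, a convex homogeneous function. On the polygon defined by $x,y\ge0$, $2x\le1$ and $\frac{\sqrt3}2(x+y)\le1$, it is largest at the vertex $(1/2,\,2/\sqrt3-1/2)$, where it is less than $1.15$. Thus $\Psi(c)\le1.15\,\theta_G+o(1)$.

Under C3, we have $x^2\le1/48+o(1)$ and $y\le1$. The third term is then at most $\frac{\sqrt3}2\cdot\frac{1+7}{\sqrt{48}}+o(1)=1+o(1)$. Hence $\Psi(c)=1+o(1)\le\theta_G+o(1)$. ∎

### A.3 The proof of Theorem 2

**Lemma A.2.** *Let $\Lambda$ be the density of $N_p(v,\sigma_1^2I_p)$ with respect to $P_0=N_p(0,\sigma_0^2I_p)$. Suppose that $\sigma_0,\sigma_1\to1$, that $\log_mr\to B\ge0$, and that*
$$
\frac{\|v\|^2+p(\sigma_1^2-\sigma_0^2)^2/2}{2L}\to R^2>0.
$$
*Then $P_0(\Lambda\ge r)=m^{-(R^2+B)^2/(4R^2)+o(1)}$.*

*Proof.* Fix $u\in\mathbb R$ and put $\bar\sigma^2=u\sigma_0^2+(1-u)\sigma_1^2$, which tends to 1. Gaussian integration and a Taylor expansion give
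$$
\log \mathrm E_0\Lambda^u=\frac{u(u-1)\|v\|^2}{2\bar\sigma^2}-\frac p2\big\{\log\bar\sigma^2-u\log\sigma_0^2-(1-u)\log\sigma_1^2\big\}=\{u(u-1)R^2+o(1)\}L.
$$
The limit $u(u-1)R^2$ is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $L^{-1}\log\Lambda$ satisfies a large deviation principle with speed $L$. Its rate is the Legendre transform $x\mapsto(R^2+x)^2/(4R^2)$, which proves the lemma. ∎

By passing to subsequences, we may assume that $\theta_G$ converges and is always attained by the same one of the three terms in (3). Fix $\theta$ below the limit and within $\eta/2$ of it, and let $\sigma=1$.

In each case we put independent priors on disjoint blocks of vertices. The blocks are translated by known vectors so that they are very far apart, and all other vertices receive known, distinct and distant coefficients. We omit the translations from the notation. Within a block, each nonzero $d_{ij}$ will be distributed as $\chi^2_p/p$ times a constant that is at least $\theta$. Since $p/L\to\infty$, the parameter belongs to $\Theta(\theta_G-\eta)$ w.h.p.

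The true clusters will determine the answers to $J$ independent testing problems, each with two equally likely hypotheses. If each has Bayes error $e$, any method succeeds under the prior with probability at most $(1-e)^J$. It therefore suffices to show that $Je\to\infty$. We use the fact that $2e$ is at least the null probability that the likelihood ratio is at least 1.

*The first term.* A minimal edge cover of $G$ is a spanning forest of stars, with $J\ge m/2$ leaves in total. Use these stars as blocks, and put $\beta_k=0$ at each center. Independently for each leaf $j$, let $M^{1/2}\beta_j$ be either 0 or a draw from $N_p(0,\tau I_p)$, where $\tau=4\theta\sqrt{L/p}$. Lemma A.2 with $R=2\theta$ and $r=1$ gives $e\ge m^{-\theta^2+o(1)}$. Since $\theta<1$, we have $Je\to\infty$.

*The second term.* Since $\nu_r\le\nu_1$, we may use the $J=\nu_1$ edges of a maximum matching as blocks. For such an edge, put
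$$
\beta_k=(M_k+M_\ell)^{-1}M_\ell\gamma,\qquad\beta_\ell=-(M_k+M_\ell)^{-1}M_k\gamma.
$$
Here $\gamma$ is either 0 or a draw from $N_p(0,\tau A_{k\ell}^{-1})$, where $\tau=2\theta\sqrt{L/p}$. Then $\beta_k-\beta_\ell=\gamma$ and $M_k\beta_k+M_\ell\beta_\ell=0$. Thus $M_k\hat\beta_k+M_\ell\hat\beta_\ell$ has the same law under both hypotheses and is independent of $\hat\beta_k-\hat\beta_\ell$.

The problem reduces to testing $N_p(0,I_p)$ against $N_p(0,(1+\tau)I_p)$. Lemma A.2 with $R=\theta$ gives $e\ge m^{-\theta^2/4+o(1)}$, so $Je\to\infty$. This construction does not use Assumption A2 and works for every $\theta<2$ under C1, which proves the last statement of the theorem.

*The third term.* Let $r$ attain the maximum. Along a subsequence, $\log_m\nu_r\to x^2$ and $\log_mr\to B$. We have $x>0$, because the term is at least 1. Use $J=\nu_r$ disjoint stars as blocks, and put $\tau=\frac43\theta\sqrt{L/p}$.

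Under the null hypothesis, draw $M^{1/2}\beta_k$ from $N_p(0,\tau I_p)$ at the center and $M^{1/2}\beta_j$ from $N_p(0,2\tau I_p)$ at each leaf, independently. Under the alternative, do the same and then replace the coefficient of one uniformly chosen leaf by $\beta_k$.

The observation $\xi=M^{1/2}\hat\beta_k$ has the same law under both hypotheses. Given $\xi$, the likelihood ratio is $r^{-1}\sum_j\Lambda_j$. The $\Lambda_j$ are conditionally independent under the null hypothesis, and are of the form in Lemma A.2 with
$$
v=\frac{\tau\xi}{1+\tau},\qquad\sigma_1^2=1+\frac\tau{1+\tau},\qquad\sigma_0^2=1+2\tau.
$$
W.h.p., $\|\xi\|^2=p(1+o(1))$, which gives $R=2\theta/\sqrt3$. The likelihood ratio is at least 1 whenever some $\Lambda_j\ge r$. Hence, for large $m$,
$$
e\ge\tfrac15\min\big\{1,\ r\,m^{-(R^2+B)^2/(4R^2)+o(1)}\big\}.
$$
Thus $Je\to\infty$ if $(R^2+B)^2<4R^2(x^2+B)$, that is, if $|R-\sqrt{x^2+B}|<x$. This holds when $\theta$ is chosen sufficiently close to, and below, $\lim\theta_G=\frac{\sqrt3}2(x+\sqrt{x^2+B})$. ∎

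### A.4 The proof of Theorem 3

Let $\varepsilon<\eta/20$. In both cases of the theorem, $\theta\ge\max\{1,2\rho_k\}+\eta$, and therefore $\theta\ge\rho_k+1/2+\eta$.

Call $k$ *heavy* if at least $L$ true arcs leave it, and *light* otherwise. For a false arc $k\to\ell$, put
$$
J_{k\ell}=\{j\in\mathcal N_k:0<d_{kj}\le d_{k\ell}\},\qquad t_{k\ell}=\sqrt{\log_m\#J_{k\ell}}\le b_k.
$$
These objects are nonrandom.

**Lemma A.3.** *The following statements hold w.h.p.*

1. *For all $i\neq j$, $|a_i|\le1/2+\varepsilon$ and $|w_{ij}|\le1+\varepsilon$. If $\mathcal N_k\ne\emptyset$, then $|a_k|\le\rho_k/2+\varepsilon$.*
2. *Every true arc $k\to\ell$ with $k$ light has $Q_{k\ell}\le\rho_k+\varepsilon$. Every false arc has $Q_{k\ell}\le\sqrt{\rho_k^2+t_{k\ell}^2}+\varepsilon$.*
3. *For every $k$, fewer than $L$ members of $\mathcal N_k$ have $a_j<-b_k/2-\varepsilon$.*
4. *If $k$ is heavy, at least $L/2$ members of $\mathcal N_k$ have $d_{kj}=0$ and $|a_j|\le\varepsilon$.*
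5. *If $t_{k\ell}\ge2\varepsilon$, at least $2L^3$ members of $J_{k\ell}$ have $a_j\le-t_{k\ell}/2+\varepsilon$.*

*Proof.* Ordering the vertices by out-degree gives $\sum_km^{-\rho_k^2}\le1+L$. Ordering the false arcs from $k$ by $d_{k\ell}$ gives $\sum_\ell m^{-t_{k\ell}^2}\le1+L$. Statements 1 and 2 now follow from Lemma A.1 and a union bound, with failure probability at most $m^{-\varepsilon^2+o(1)}$.

The $a_j$ are independent. For a fixed $k$ and large $m$, statement 3 fails with probability at most $m^{-3\varepsilon^2L}$, and statement 4 fails with probability at most $2^{L+1}m^{-3\varepsilon^2L/2}$. The count in statement 5 is binomial with mean at least $m^{t_{k\ell}^2-(t_{k\ell}-2\varepsilon)^2-o(1)}\ge m^{3\varepsilon^2}$, so Chernoff's bound applies. All three failure probabilities are $o(m^{-2})$. ∎

We say that $j\ne v$ is *bad for* $v$ if $|w_{vj}|>\varepsilon$. The next lemma shows that panels contain few bad vertices, and that they can nevertheless locate the neighbors we need.

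**Lemma A.4.** *W.h.p., the following statements hold for every edge and both orderings $(k,\ell)$ of its ends.*

1. *For every panel $F$ of $k$ and every $v\in F\cup\{k,\ell\}$, fewer than $K$ members of $F$ are bad for $v$.*
2. *Let $J\subset\mathcal N_k$ satisfy $\#J\ge L/2$, and suppose that $d_{kj}\le4$ and $u_1\le d_{kj}+a_j\le u_2$ for all $j\in J$. Then some panel $F$ of $k$ satisfies $\#F\ge\min\{\#J-K_1-3,\lfloor L^3\rfloor\}$ and*
$$
u_1-4\varepsilon\le d_{kj}+a_j\le u_2+4\varepsilon\quad(j\in F).
$$

*Proof.* For statement 1, fix the edge, the choices $I,\omega,j_1,j_2$, and a vertex $v\notin I\cup\{j_1,j_2\}$. There are $O(m^{K_1+5})$ possibilities. Let $F^v$ be the panel obtained after deleting $v$ from (4). It contains $F\setminus\{v\}$ and does not depend on $z_v$.

Condition on $s$ and on all $z_j$ with $j\ne v$. We may assume that the first two bounds in Lemma A.3(1) hold for these indices. For any $K$ members of $F^v$ and any signs, we then have $\|\sum\pm z_j\|^2\le2Kp$. Hence $\sum\pm w_{vj}$ is conditionally centered normal with variance at most $K/(2L)$. If all $K$ members are bad, one such sum exceeds $K\varepsilon$. The total probability is therefore at most
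$$
O(m^{K_1+5})(2L^3)^Km^{-K\varepsilon^2}=o(1).
$$

For statement 2, let $U=\{j\notin\{k,\ell\}:d_{kj}\le49\}$. We may assume that $\#U\ge K_0$, since otherwise there is no such $J$ for large $m$. We construct nonrandom weights on $U$, writing $\bar\mu=\sum_i\omega_i\mu_i$.

Start by giving weight $1/K_0$ to $K_0$ members of $U$, so that $\|\bar\mu-\mu_k\|^2\le49$. As long as two unused members $j,j'$ satisfy
$$
(\mu_j-\mu_{j'})'(\bar\mu-\mu_k)>\varepsilon,
$$
set $\omega_j=-1/K_0$ and $\omega_{j'}=1/K_0$. Each step decreases $\|\bar\mu-\mu_k\|^2$ by at least $2\varepsilon/K_0-196/K_0^2\ge\varepsilon/K_0$. The process thus stops after at most $49K_0/\varepsilon$ steps. The set $I$ of used vertices satisfies
$$
\#I\le99K_0/\varepsilon\le K_1,\qquad\sum_i\omega_i=1,\qquad\sum_i|\omega_i|\le99/\varepsilon,\qquad\|\omega\|\le\varepsilon/4.
$$

Since the weights sum to 1, the quantity $\sum_i\omega_id_{ij}-d_{kj}$ equals $-2\mu_j'(\bar\mu-\mu_k)$ plus a term free of $j$. By the stopping rule, it varies by at most $2\varepsilon$ over $j\in U\setminus I$. For $j\notin I$, the variable $\sum_i\omega_iw_{ij}$ is distributed as $\|\omega\|w_{12}$. By Lemma A.1, w.h.p. its absolute value is at most $2\|\omega\|\le\varepsilon/2$ for all $(k,\ell,j)$. Together with (A.1), this gives
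$$
\big|(S_j-S_{j'})-(d_{kj}+a_j-d_{kj'}-a_{j'})\big|\le4\varepsilon\quad(j,j'\in U\setminus I).\tag{A.2}
$$
This event does not depend on $J$.

Given $J$, let $j_1$ and $j_2$ minimize and maximize $S_j$ over $J\setminus(I\cup\{\ell\})$. Every other $j$ in this set has $d_{j_1j}\le16$, hence $D_{j_1j}\le19$, and so belongs to (4). Conversely, every $j$ in (4) has $d_{j_1j}\le22$, hence $d_{kj}\le(2+\sqrt{22})^2<49$. Applying (A.2) with $j'=j_1$ and $j'=j_2$ proves statement 2. ∎

The last lemma is deterministic and produces the constants.

**Lemma A.5.** *Let $0\le t\le b\le1$, $0\le\rho\le1$ and $d\ge\theta$. Suppose that $y\in\mathbb R^3$ satisfies*
$$
y_1+y_2+y_3\ge d,\qquad|y|_\circ\le\rho+\sqrt{\rho^2+t^2}.
$$

1. *If $t=0$ or $y_1\le d-\theta+(b-t)/2$, then $\theta\le\max\{2\rho,\frac{\sqrt3}2(\rho+\sqrt{\rho^2+b^2})\}$.*
2. *If $t=0$ or $\max\{y_1,y_2\}\le d-\theta+(1-t)/2$, then $\theta\le2$.*

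*Proof.* The Cauchy–Schwarz inequality gives $y_1+y_2+y_3\le|y|_\circ$, which settles $t=0$ in both parts.

Part 1 does not use the upper bounds on $b$ and $\rho$. By continuity and scaling, we may take $\rho=1$. Put $R(u)=1+\sqrt{1+u^2}$. If necessary, increase $b$ until $R(b)\ge4/\sqrt3$. This preserves the hypothesis and does not change the asserted bound, which now equals $\frac{\sqrt3}2R(b)$. In particular, $b>0.84$.

Let $X=2(y_1-d+\theta)_+$ and $u=b-X$. Then $X\le2|y_1|$ and $t\le u\le b$. Applying the Cauchy–Schwarz inequality to $y_2+y_3$ gives
$$
\theta\le X/2+y_2+y_3\le X/2+\tfrac{\sqrt3}2\sqrt{R(u)^2-X^2}.
$$
It suffices to show that $R(u)^2-X^2\le(R(b)-X/\sqrt3)^2$. This is clear for $X=0$. For $X>0$, expanding and dividing by $X$ shows that it is equivalent to
$$
f(u):=\frac{7b-u}3+\frac{2(b+u)}{\sqrt{1+b^2}+\sqrt{1+u^2}}\ \ge\ \frac2{\sqrt3}R(b).
$$
The second term of $f$ equals $2\tanh\{(\operatorname{arsinh}b+\operatorname{arsinh}u)/2\}$. Hence $f$ is concave on $[0,b]$, and only the endpoints need to be checked.

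We have $f(b)=2bR(b)/\sqrt{1+b^2}\ge2R(b)/\sqrt3$, because $b^2>1/2$. At the other endpoint,
$$
f(0)-\frac2{\sqrt3}R(b)=\frac{7b}3+\frac{2b}{R(b)}-\frac2{\sqrt3}R(b)
$$
is increasing in $b$. When $R(b)=4/\sqrt3$, it exceeds $0.84\,(7/3+\sqrt3/2)-8/3>0$. This proves part 1.

For part 2, suppose that $\theta>2$. Write $y_1+y_2+y_3=2+e$ with $e>0$, and let $\bar y=(y_1+y_2)/2$. Then $\bar y\le e+(1-t)/2$, and
$$
|y|_\circ^2\ge8\bar y^2+2y_3^2=(2+e)^2+(2+e-4\bar y)^2>4+4e+(2t-3e)_+^2.
$$
If $e\ge t/2$, then $4e\ge2t^2$. If $e<t/2$, then
$$
4e+(2t-3e)^2\ge4te+(2t-3e)^2=2t^2+2(t-2e)^2+e^2.
$$
In either case $|y|_\circ^2>4+2t^2\ge(1+\sqrt{1+t^2})^2$, which is a contradiction. ∎

We now prove Theorem 3. Assume that (A.1) and the conclusions of Lemmas A.3 and A.4 hold, and that $m$ is large.

*Step 1: A true edge with a heavy end $k$ satisfies Rule 1.* Apply Lemma A.4(2) to the set in Lemma A.3(4). We obtain a panel with at least $L/2-K_1-3$ members, all satisfying $|d_{kj}+a_j|\le5\varepsilon$. Since $\theta>1$, these members have $d_{kj}=0$ and $|a_j|\le5\varepsilon$. Delete those that are bad for $k$ or $\ell$. By Lemma A.4(1), we can greedily choose $3K$ of the rest so that none is bad for another. By (A.1) and Lemma A.3(1), they satisfy Rule 1.

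*Step 2: A true edge with two light ends satisfies Rule 2.* Suppose that $h_k<\infty$, and consider the at least $L^2$ panel members with $D_{kj}\le h_k$. Fewer than $L$ have $d_{kj}=0$, fewer than $L$ have $a_j<-b_k/2-\varepsilon$, and fewer than $K$ are bad for $k$. Any remaining member gives
$$
h_k\ge\theta+a_k-b_k/2-3\varepsilon.
$$
Hence $a_k\le\hat a_k$, and likewise $a_\ell\le\hat a_\ell$. For an arc $k\to\ell$ of the edge, Lemma A.3(2) shows that $x=(a_k,a_\ell,D_{k\ell}-a_k-a_\ell)$ is feasible in Rule 2.

*Step 3: No false edge satisfies Rule 1.* Suppose that Rule 1 holds. By Lemma A.4(1), its $3K$ vertices include two, $i$ and $j$, that are bad neither for $k$, nor for $\ell$, nor for each other. The bounds on $D_{ki}$ and $D_{kj}$ give
$$
\max\{d_{ki},d_{kj}\}\le\rho_k+1/2+12\varepsilon<\theta.
$$
Both vertices are adjacent to $k$, so $\mu_i=\mu_j=\mu_k$. The bound on $D_{ij}$ now gives $a_i+a_j\ge-14\varepsilon$, and we may assume that $a_j\ge-7\varepsilon$. The bound on $D_{\ell j}$ then gives $d_{k\ell}=d_{\ell j}\le1+18\varepsilon<\theta$. Thus the edge is true.

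*Step 4: No false edge satisfies Rule 2.* Suppose that a false arc $k\to\ell$ satisfies it, with maximizer $x$. Then $D_{k\ell}\le1+2\varepsilon$, so $d=d_{k\ell}\in[\theta,4]$. Put $y=x-(a_k,a_\ell,w_{k\ell})$. By (A.1) and Lemma A.3(2),
$$
y_1+y_2+y_3\ge d-\varepsilon,\qquad|y|_\circ\le\rho_k+\sqrt{\rho_k^2+t_{k\ell}^2}+3\varepsilon.\tag{A.3}
$$

If $t_{k\ell}\ge2\varepsilon$, apply Lemma A.4(2) to the set in Lemma A.3(5). We obtain a panel of size $\lfloor L^3\rfloor$ on which $d_{kj}+a_j\le d-t_{k\ell}/2+5\varepsilon$. Fewer than $K$ of its members are bad for $k$, so $h_k\le d+a_k-t_{k\ell}/2+7\varepsilon$. Since $y_1\le\hat a_k-a_k$, we conclude that
$$
t_{k\ell}<2\varepsilon\quad\text{or}\quad y_1\le d-\theta+(b_k-t_{k\ell})/2+10\varepsilon.\tag{A.4}
$$

In Case 1 of the theorem, (A.3) and (A.4) are the hypotheses of Lemma A.5(1) with $(\rho,b,t)=(\rho_k,b_k,t_{k\ell})$, up to errors of at most $10\varepsilon$. Taking $r=\#\mathcal N_k$ in (3) shows that $\theta$ exceeds the bound in that lemma by at least $\eta$.

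In Case 2, the argument for (A.4) also applies to the arc $\ell\to k$ and to $y_2$. Lemma A.3(2) bounds $Q_{k\ell}=Q_{\ell k}$ through both arcs. We thus obtain the hypotheses of Lemma A.5(2) with $\rho=b=1$ and $t=\min\{t_{k\ell},t_{\ell k}\}$, again up to errors of at most $10\varepsilon$, while $\theta=2+\eta$.

In both cases, $(\rho,b,t,d,\theta,y)$ ranges over a fixed compact set. If these inequalities had solutions for arbitrarily small $\varepsilon$, a limit point would contradict Lemma A.5. Hence they have no solution once $\varepsilon$ is smaller than a constant depending only on $\eta$. This completes the proof. ∎

### A.5 The proof of Theorem 4

For arbitrary designs, put $z_{k\ell}=A_{k\ell}^{1/2}(\hat\beta_k-\hat\beta_\ell-\beta_k+\beta_\ell)/\sigma$, which is distributed as $N_p(0,I_p)$. The argument for (A.1) gives, w.h.p. for all pairs,
$$
|D_{k\ell}-d_{k\ell}-\zeta_{k\ell}|\le o(1)(1+d_{k\ell}),\qquad\zeta_{k\ell}=\frac{\|z_{k\ell}\|^2-p}{2\sqrt{pL}}.
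$$
Since $\zeta_{k\ell}$ is distributed as $2a_1$, we have $\mathrm P(\pm\zeta_{k\ell}\ge x)=m^{-x^2+o(1)}$.

For part 1, the JTT method selects the edges with $D_{k\ell}\le1+\eta/2$. Fix a spanning tree of each true cluster. These trees have fewer than $m$ edges in total, so w.h.p. all their edges are selected. Also, w.h.p. every edge has $\zeta_{k\ell}\ge-\sqrt{\log_mq}-\eta/4$, so no false edge is selected. The method then returns the true clusters.

For part 2, let $\theta=1+\sqrt2-\eta$ and $\varepsilon=\eta/4$. Form $\lfloor m/4\rfloor$ clusters of size two, each far from all other clusters. Divide the remaining vertices as equally as possible into two clusters $V_1$ and $V_2$, with $d_{k\ell}=\theta$ between them. By independence of the $\zeta_{k\ell}$ on disjoint pairs, w.h.p. some cluster of size two has $D_{k\ell}\ge1-\varepsilon$.

Let $V_i'=\{j\in V_i:a_j\le-\sqrt2/4\}$. By Lemma A.1, w.h.p. $\#V_i'=m^{1/2+o(1)}$ for $i=1,2$. Consider
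$$
\tilde w_{k\ell}=\frac{p\,w_{k\ell}}{\|z_k\|\|z_\ell\|}.
$$
These variables depend only on the directions of the $z_j$. By rotational invariance, they are pairwise independent, and they are jointly independent of the norms.

For each fixed $u>0$, the probability that $|\,\|z_j\|^2/p-1|>u$ is smaller than any power of $1/m$. Hence $\tilde w_{k\ell}$ has the same tail exponents as $w_{k\ell}$, and in particular
$$
\mathrm P(\tilde w_{k\ell}\le-1/\sqrt2+\varepsilon)\ge m^{-1+\varepsilon}.
$$
There are $m^{1+o(1)}$ pairs in $V_1'\times V_2'$. By Chebyshev's inequality, conditionally on the norms, w.h.p. this event occurs for one of them. For that pair, (A.1) gives
$$
D_{k\ell}\le\theta-\sqrt2+2\varepsilon<1-\varepsilon.
$$
Therefore every $\alpha$ that joins all the clusters of size two also joins $V_1$ to $V_2$. ∎
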